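# Parallel Discrete Sampling via Information Budgets

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a reduction from sampling to counting whose parallel depth is governed by mutual information. Suppose the coordinates of a distribution $\mu$ on $[q]^n$ are arranged in a balanced hierarchy in which no cut carries more than $k$ nats of information. We draw an exact sample from $\mu$ in $(k+1)\log(n)^{O(1)}$ rounds, each making $O(nq)$ counting queries. The reduction needs neither weighted counting nor a bound on covariances. It merges speculative partial samples up the hierarchy, and we charge the failures of these merges to the mutual information across the cuts.

As our main application, we show that every distribution given by a matrix product or a tree tensor network can be sampled in RNC, even when the entries are negative or complex. This includes measurements of matrix product states and the outputs of quantum logspace machines. We also obtain RNC samplers for determinantal point processes whose matrix has off-diagonal blocks of polylogarithmic rank, with no symmetry or semidefiniteness assumption. These classes lie outside the reach of samplers based on semi-log-concavity.

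# 1 Introduction

An algorithm that counts the completions of a partial assignment can be used to sample, by fixing one coordinate after another [JVV86]. This takes $n$ sequential steps even if each count is computed in NC. Whether the steps can be parallelized has been studied since the work of Teng [Ten95] and of Anari, Hu, Saberi, and Schild [Ana+21].

Some structure is necessary. For arbitrary distributions, $\widetilde\Omega(n^{1/3})$ rounds of counting queries are required [AGR24], and $\widetilde O(\sqrt n)$ suffice [Ana+25]. Anari, Huang, Liu, Vuong, Xu, and Yu [Ana+23] found a structure that allows polylogarithmic depth, namely semi-log-concavity: every exponential tilt of the distribution has bounded covariance. Their framework, improved in [ACV24], handles many distributions that are counted by determinants.

A second source of parallel counting algorithms is iterated matrix multiplication, which applies to distributions of the form
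$$\mu(x)\propto u^\intercal M_1(x_1)M_2(x_2)\cdots M_n(x_n)v .$$
Semi-log-concavity fails badly here. Already with $2\times 2$ matrices, all $n$ coordinates can be copies of one random bit. If the entries are nonnegative, this does no harm: $\mu$ is a hidden Markov model, so one can sample the middle hidden state and recurse on the two sides. If the entries are negative or complex, as they are for quantum systems, the representation supplies no hidden state to sample. The two sides still share little information, and we ask whether that alone is enough:

> Does parallel counting yield parallel sampling whenever little information crosses the cuts?

We show that it does. A *counting query* asks for the probability that $X\sim\mu$ agrees with a given partial assignment. A *hierarchy* is a rooted binary tree whose leaves are the $n$ coordinates. We identify each node with the set $S$ of coordinates below it, and write $\bar S=[n]\setminus S$. We say that $\mu$ has *information width* at most $k$ on the hierarchy if, for every node $S$, there are probability distributions $\alpha,\beta$ such that
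$$\mu(x)\le e^{k}\,\alpha(x_S)\,\beta(x_{\bar S})\qquad\text{for all }x.$$
This is a worst-case version of the bound $I(X_S;X_{\bar S})\le k$. The algorithm is given the hierarchy, but not $\alpha$, $\beta$ or $k$.

**Theorem 1.** *There is an algorithm that, given a hierarchy of height $h$ and a counting oracle for a distribution $\mu$ on $[q]^n$, outputs an exact sample from $\mu$. It makes $O(nq)$ queries per round. If $\mu$ has information width at most $k$, then for every $\epsilon\in(0,1/2)$, with probability at least $1-\epsilon$ the number of rounds is*
$$O\big(h^3\,(k+\log(n/\epsilon))\,\log(n/\epsilon)\big).$$
*The computation between rounds has arithmetic depth $O(\log(nq))$ and uses $(nq)^{O(1)}$ processors.*

For comparison, rejection sampling across a single cut already costs about $e^k$ trials, and these costs multiply down the hierarchy. In Theorem 1 the number of queries per round does not depend on $k$.

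Information width is at most the logarithm of matrix rank. This gives our main application. Tree tensor networks, which generalize the matrix products above, are defined in Section 5.

**Corollary 2.** *Let $\mu$ be given by a tree tensor network of bit size $s$, with entries in $\mathbb Q[\sqrt{-1}]$. Then $\mu$ can be sampled within total variation distance $\epsilon$ in time $\log(s/\epsilon)^{O(1)}$ using $s^{O(1)}$ processors. This applies in particular to measurements of a matrix product state, and to the sequence of outcomes of a quantum machine with $O(\log s)$ qubits of memory and intermediate measurements.*

We also obtain new results for determinants. A determinantal point process (DPP) picks $A\subseteq[n]$ with probability proportional to $\det L_{A,A}$. This makes sense whenever the principal minors of $L$ are nonnegative, but the samplers of [Ana+23; ACV24] assume $L+L^\intercal\succeq0$. Say that $L$ has *off-diagonal rank* at most $r$ if $L_{S,\bar S}$ and $L_{\bar S,S}$ have rank at most $r$ for every prefix $S=\{1,\dots,j\}$. Banded matrices are an example.

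**Corollary 3.** *Let $L$ be a rational matrix of bit size $s$, with nonnegative principal minors and off-diagonal rank at most $r$. Its DPP can be sampled within total variation distance $\epsilon$ in time $(r+1)\log(s/\epsilon)^{O(1)}$ using $s^{O(1)}$ processors.*

Theorem 1 follows from a statement that holds for every distribution and involves only Shannon mutual information. The algorithm works in phases of $h+1$ rounds, and each phase permanently fixes some coordinates.

**Theorem 4.** *For every $\mu$, every hierarchy of height $h$, and every coordinate $i$, the expected number of phases until $i$ is fixed is at most*
$$2+900\,h\sum_{S\ni i}I(X_S;X_{\bar S}),$$
*where $X\sim\mu$ and the sum is over the nodes containing $i$.*

These results do not settle the remaining problem on the list of [Ana+21], an RNC sampler for planar perfect matchings. Planar separators only bound the information across a cut by about $\sqrt n$. We also do not know whether the linear dependence on $k$ is optimal. Some polynomial dependence is necessary by [AGR24], since every distribution on $\{\pm1\}^n$ has width $O(n)$.

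## 1.1 Full samples via partial samples

Every node of the hierarchy produces a *partial* sample of its coordinates. The two children of a node work independently and ignore the dependence between them. Their parent keeps the left child's output and as much of the right child's output as it can. Whatever survives to the root is fixed. We write $S=L\sqcup R$ for the split of a node into its children.

**Algorithm 1:** Sampling by hierarchical speculation

```
P ← the empty assignment
while P leaves a coordinate unassigned do          // one phase
    P ← P ∪ Draft(μ(· | P), [n])
return P

Draft(ν, S):
    if S = {i} then return a sample of coordinate i under ν
    a ← Draft(ν, L) and b ← Draft(ν, R), independently and in parallel
    return Merge(ν, a, b)
```

The procedure Merge is given in Section 3. It is designed so that a phase imitates a simple sequential process.

Number the coordinates from left to right. For partial assignments $a,b$ on disjoint sets, their pointwise mutual information is
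$$\imath(a;b)=\log\frac{\nu(ab)}{\nu(a)\nu(b)},$$
where $ab$ denotes their union. Draw $X\sim\nu$, and give each internal node $S$ an independent exponential threshold $\theta_S$ of mean $1$. The *scan* of a node reads coordinates of $X$ as follows.

- The scan of a leaf reads its coordinate.
- The scan of $S=L\sqcup R$ first runs the scan of $L$, obtaining $a$. It then runs the scan of $R$. After each read in $R$, it tests whether $\imath(a;b)>\theta_S$, where $b$ is what has been read in $R$ so far. If so, we say that $S$ *fires*, and the rest of $R$ is skipped.

**Lemma 5.** *The output of* Draft$(\nu,S)$ *has the same law as the partial assignment read by the scan of $S$.*

Let $z$ be the partial assignment read by the scan of the root. Let $z_S$ be its part in $S$, and $z_{<S}$ its part to the left of $S$. Define
$$\kappa_S=\mathbb E\,\imath(z_{<S};z_S),\qquad I_S(\nu)=I(X_S;X_{\bar S})\ \text{ for }X\sim\nu.$$
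We view $I_S$ as a budget. The next lemma says that a phase spends at least $\kappa_S$ of it i. Conditioning never replenishes the budget on average, because each revealed coordinate lies on one side of the cut.

**Lemma 6.** *For every node $S$, we have $\kappa_S\ge0$ and $\mathbb E\,I_S(\nu(\cdot\mid z))\le I_S(\nu)-\kappa_S$.*

The main step is to show that a coordinate is unlikely to be skipped unless its ancestors spend.

**Lemma 7.** *For every coordinate $i$,*
$$\mathbb P[z\text{ does not assign }i]\le30\sum_{S\ni i}\srt{\kappa_S}.$$

The difficulty is that a node can fire on a draft that an ancestor later discards. Such a firing reveals nothing and spends nothing. We therefore analyze the scan, in which discarded drafts never appear. We compare the test at each node with likelihood ratios that use everything read so far.

## 1.2 Related work

Drafting a sequence and then verifying it in parallel is the idea of speculative decoding [LKM23]. Our Merge is the block verification rule of Sun et al. [Sun+25], applied to adaptively chosen coordinates. We reprove its correctness because we need to describe its output by an exponential threshold. Our contributions are the hierarchical use of this rule and the analysis by information budgets.

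The closest general results are those of Anari, Gao, and Rubinstein [AGR24] and of Anari et al. [Ana+25], who also use the counting oracle to produce its own drafts. They analyze a random order of the coordinates through pinning lemmas [Mon08; RT12], which spend the total entropy of the distribution. Their bounds are polynomial in $n$. The recursion of [Ana+25] is over a binary tree as well, but when speculation fails it treats the two halves one after the other. We always treat them simultaneously and give each cut its own budget.

Chen, Cong, and Li [CCL25] bound the number of rounds of approximate sampling in terms of total correlation or dual total correlation. Each of these is at least $I_S(\mu)$ for every $S$. Both can be $\Omega(n)$ for a two-state Markov chain, whose width is $O(1)$.

The monotonicity behind Lemma 6 is familiar from secret-key agreement [Mau93]. Markov chains with polynomially many states were parallelized by Teng [Ten95]. The standard exact samplers for tensor networks proceed one site at a time [FV12].

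## 1.3 Organization

Section 2 contains preliminaries. Section 3 describes Merge and proves Lemma 5. Section 4 proves Lemmas 6 and 7, and then Theorems 4 and 1. Corollaries 2 and 3 are proved in Sections 5 and 6.

# 2 Preliminaries

Logarithms are natural unless a base is shown, and $t_+=\max(t,0)$. For a partial assignment $a$, we write $\nu(a)$ for the probability that $X\sim\nu$ agrees with $a$. The marginal of $\nu$ on $S$ is $\nu_S$.

## 2.1 Decision trees

A decision tree reads coordinates of $X$ one at a time. It chooses the next coordinate, or stops, as a function of the answers so far. Its *transcript* is the partial assignment that it has read.

If $z$ is a possible transcript, the tree produces $z$ exactly when $X$ agrees with $z$. Hence $z$ has probability $\nu(z)$, and the law of $X$ given the transcript is $\nu(\cdot\mid z)$. The latter remains true for a random tree independent of $X$.

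For fixed thresholds, a scan is a decision tree. To define it outside the support of $\nu$, we let it halt as soon as its answers have $\nu$-probability zero.

## 2.2 Mutual information

We call $\pi$ a *product across $S$* if $\pi=\alpha\otimes\beta$ for distributions $\alpha$ on $[q]^S$ and $\beta$ on $[q]^{\bar S}$. Conditioning on a partial assignment preserves this property. For such $\pi$,
$$\mathrm{KL}(\nu\,\|\,\pi)=I_S(\nu)+\mathrm{KL}(\nu_S\,\|\,\alpha)+\mathrm{KL}(\nu_{\bar S}\,\|\,\beta)\ \ge\ I_S(\nu),\tag{1}$$
with equality for $\pi=\nu_S\otimes\nu_{\bar S}$.

The following is an application of barycentric spanners [AK04].

**Proposition 8.** *Suppose that $\mu$, viewed as a matrix with rows $x_S$ and columns $x_{\bar S}$, has rank $\rho$. Then $\mu\le\rho\,\pi$ pointwise for some product $\pi$ across $S$.*

*Proof.* The conditional distributions $\mu_{\bar S}(\cdot\mid x_S)$, over $x_S$ of positive probability, span a space of dimension $\rho$. Choose $\rho$ of them, $\beta_1,\dots,\beta_\rho$, whose determinant in a fixed basis of this space has the largest absolute value. By Cramer's rule, every conditional distribution is a combination of the $\beta_j$ with coefficients in $[-1,1]$. It is therefore at most $\sum_j\beta_j$ pointwise. Take $\pi=\mu_S\otimes\frac1\rho\sum_j\beta_j$. □

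## 2.3 A maximal inequality

**Proposition 9.** *Let $Y_0=1,Y_1,\dots,Y_n$ be a positive supermartingale taking finitely many values. Put $\kappa=\mathbb E[-\log Y_n]$ and $G=\max_j|\log Y_j|$. Then $\kappa\ge0$ and $\mathbb E\min(1,G)\le2\sqrt{3\kappa}$.*

*Proof.* By Jensen's inequality, $-\log Y_j$ is a submartingale, so $\kappa\ge0$. Let $\phi(y)=y-1-\log y\ge0$. For every stopping time $\tau\le n$,
$$\mathbb E\,\phi(Y_\tau)\le\mathbb E[-\log Y_\tau]\le\kappa .$$
For $0<\eta\le1$, the condition $|\log y|\ge\eta$ implies $\phi(y)\ge e^{-\eta}-1+\eta\ge\eta^2/3$. Stopping when $|\log Y_j|$ first reaches $\eta$ gives $\mathbb P[G\ge\eta]\le3\kappa/\eta^2$. Therefore
$$\mathbb E\min(1,G)\le\int_0^\infty\min(1,3\kappa/\eta^2)\,d\eta=2\sqrt{3\kappa}.\qquad\square$$

# 3 Algorithmic framework

Let $a$ be the left child's output. The right child's output $b$ assigns coordinates $i_1<\dots<i_m$. Let $b^j$ be its restriction to the first $j$ of them.

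For a partial assignment $c$ on $R$ with $\nu(c)>0$, define
$$\lambda(c)=\frac{\nu(c\mid a)}{\nu(c)},\qquad M(c)=\max_{c'}\lambda(c'),\qquad w(c)=\frac{\lambda(c)}{M(c)}.$$
The maximum is over all prefixes $c'$ of $c$, including $c$ and the empty prefix. Thus $M\ge1$, $w\le1$, and $w(\emptyset)=1$.

For $c=b^j$ with $j<m$, and a symbol $\sigma\in[q]$, let $c\sigma$ extend $c$ by assigning $\sigma$ to $i_{j+1}$. Put
$$d(c,\sigma)=\frac1{\nu(c)}\left(\frac{\nu(c\sigma\mid a)}{M(c)}-\nu(c\sigma)\right)_+,\qquad d(c)=\sum_\sigma d(c,\sigma).$$

**Algorithm 2:** Merge$(\nu,a,b)$

1. Independently mark each $j\in\{0,\dots,m-1\}$ with probability $d(b^j)/(1-w(b^j)+d(b^j))$, interpreted as $0$ if $d(b^j)=0$. Independently mark $m$ with probability $w(b)$.
2. Let $J$ be the largest marked index. If $J=m$, return $ab$.
3. Otherwise draw $\sigma$ with probability $d(b^J,\sigma)/d(b^J)$, and return $a\,b^J\sigma$.

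The proof below shows that some index is marked almost surely.

*Proof of Lemma 5.* We induct on the hierarchy. The claim is immediate for a leaf. Let $S=L\sqcup R$.

By induction, $a$ has the law of the scan of $L$. Given $a$, the scan continues on $X\sim\nu(\cdot\mid a)$, and the thresholds of $S$ and of the nodes in $R$ are independent of $X$ and $a$. Also by induction, we may regard $b$ as the scan of $R$ on an independent sample from $\nu$. Fix $a$, and fix the same thresholds inside $R$ in both experiments. The scan of $R$ is now a deterministic decision tree $\mathcal D$, and $w$ and $d$ are functions on its nodes.

Since $M(c\sigma)=\max(M(c),\lambda(c\sigma))$, we have
$$\nu(c)\,d(c,\sigma)=\nu(c\sigma\mid a)\left(\frac1{M(c)}-\frac1{M(c\sigma)}\right),\qquad
\nu(c\sigma)\,w(c\sigma)=\frac{\nu(c\sigma\mid a)}{M(c\sigma)}.\tag{2}$$
Children with $\nu(c\sigma)=0$ contribute nothing and are omitted. Adding the two identities, summing over $\sigma$, and dividing by $\nu(c)$ gives
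$$d(c)+\sum_\sigma\nu(c\sigma\mid c)\,w(c\sigma)=w(c).\tag{3}$$

We claim that, given $b^j=c$, some index at least $j$ is marked with probability $w(c)$. This holds by definition when $c$ is a leaf of $\mathcal D$. Suppose it holds for the children of $c$. By (3), some index greater than $j$ is marked with probability $w(c)-d(c)$. The mark at $j$ is conditionally independent of this event, so
$$\mathbb P[J=j\mid b^j=c]=d(c).$$
The two probabilities add up to $w(c)$, proving the claim. Taking $c=\emptyset$ shows that $J$ exists.

Step 3 therefore returns $a\,c\sigma$ with probability $\nu(c)d(c,\sigma)$. If $c\sigma$ is a leaf, step 2 returns it with additional probability $\nu(c\sigma)w(c\sigma)$. By (2), the total probability of this output is
$$\begin{cases}\nu(c\sigma\mid a)\,\big(1/M(c)-1/M(c\sigma)\big)&\text{if }c\sigma\text{ is an internal node of }\mathcal D,\\ \nu(c\sigma\mid a)/M(c)&\text{if }c\sigma\text{ is a leaf.}\end{cases}\tag{4}$$

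Now consider the scan. It reaches $c\sigma$ exactly when $X$ agrees with $c\sigma$ and $\theta_S\ge\log M(c)$. At a leaf it then ends. At an internal node it ends exactly when $\theta_S<\log M(c\sigma)$. Since $\mathbb P[\theta_S\ge\log M]=1/M$, its law is also given by (4). □

**Proposition 10.** *Algorithm 1 ends within $n$ phases and outputs an exact sample from $\mu$. Each phase takes $h+1$ rounds of $O(nq)$ queries.*

*Proof.* By Lemma 5 and Section 2.1, the successive values of $P$ have the same law as in the following process. Draw $X\sim\mu$ once. In each phase, scan this same $X$ with $\nu=\mu(\cdot\mid P)$ and fresh thresholds, and add the transcript to $P$.

As long as a scan has read only coordinates already in $P$, all its tests have $\imath=0$ and no node fires. Thus each phase reads the first unassigned coordinate. After at most $n$ phases, $P=X$.

The leaves need one round of $O(nq)$ queries. A merge at $S$ needs the probabilities of $a$, $b^j\sigma$ and $ab^j\sigma$, each together with $P$. These are $O(|S|q)$ queries, all determined by $a$ and $b$. Nodes of equal height are disjoint and are processed in the same round. The remaining work consists of writing down queries and computing sums and prefix maxima, which takes depth $O(\log(nq))$. □

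# 4 Information budgets

In the first two proofs we fix $\nu$ and study one scan of the root. This scan reads coordinates in increasing order, and every node is an interval. So the reads in $S$ come directly after those that form $z_{<S}$.

*Proof of Lemma 6.* Fix the thresholds, and let $\pi=\nu_S\otimes\nu_{\bar S}$. The chain rule for relative entropy gives
$$I_S(\nu)=\mathrm{KL}(\nu\,\|\,\pi)=\mathbb E\log\frac{\nu(z)}{\pi(z)}+\mathbb E\,\mathrm{KL}\big(\nu(\cdot\mid z)\,\|\,\pi(\cdot\mid z)\big).$$
Since $\pi(\cdot\mid z)$ is a product across $S$, the last term is at least $\mathbb E\,I_S(\nu(\cdot\mid z))$ by (1).

The first term is the relative entropy between the laws of the transcript under $\nu$ and under $\pi$. It can only decrease if we keep just the prefix $z_{<S}z_S$. This prefix is itself the transcript of a decision tree, and $\pi(z_{<S}z_S)=\nu(z_{<S})\nu(z_S)$. The relative entropy for the prefix is therefore $\mathbb E\,\imath(z_{<S};z_S)$, which is nonnegative. Averaging over the thresholds proves the lemma. □

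*Proof of Lemma 7.* We first attach a supermartingale to each node $S$. Let $y$ be the transcript after $j$ reads, held constant once the scan ends, and set
$$Y^S_j=\exp\big(-\imath(y_{<S};y_S)\big).$$
We regard the thresholds as known at time $0$. This process equals $1$ until the scan enters $S$, and is constant after it leaves. A read in $S$ with answer $\sigma$ multiplies it by $\nu(\sigma\mid y_S)/\nu(\sigma\mid y)$. The answer has conditional law $\nu(\cdot\mid y)$, so this factor has mean at most $1$. Writing $G_S=\max_j|\log Y_j^S|$, Proposition 9 gives
$$\mathbb E\min(1,G_S)\le2\sqrt{3\kappa_S}.\tag{5}$$

Next consider a test performed at $S=L\sqcup R$ during the scan of the root. At that moment the transcript is $cab$, where $c=z_{<S}$, $a=z_L$, and $b$ is a prefix of $z_R$. Expanding the logarithms gives
$$\imath(a;b)=\imath(ca;b)+\imath(c;a)-\imath(c;ab).$$
The term $\imath(ca;b)$ is the current value of $-\log Y^R$. The terms $\imath(c;a)$ and $\imath(c;ab)$ are an earlier value and the current value of $-\log Y^S$. Every test performed at $S$ thus satisfies
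$$\imath(a;b)\le G_R+2G_S.\tag{6}$$

The right side of (6) depends on $\theta_S$. To separate the two, run a second scan of the root with the same $X$ and the same other thresholds, but with $\theta_S=\infty$. Let $\Lambda$ be the maximum of $0$ and all values tested at $S$ in this second scan. The two scans coincide up to and including the read at which $S$ fires. Hence $S$ fires exactly when $\Lambda>\theta_S$. Since $\Lambda$ is independent of $\theta_S$,
$$\mathbb P[S\text{ fires}]=\mathbb E[1-e^{-\Lambda}]\le\mathbb E\min(1,\Lambda).$$

Suppose $\theta_S>1$. If $S$ does not fire, the scans coincide, and (6) gives $\Lambda\le G_R+2G_S$. If $S$ fires, (6) gives $G_R+2G_S>1$. In both cases,
$$\mathbb 1[\theta_S>1]\cdot\min(1,\Lambda)\le\min(1,G_R)+2\min(1,G_S).$$
The left side has expectation $e^{-1}\,\mathbb E\min(1,\Lambda)$. By (5) and $2e\sqrt3<10$,
$$\mathbb P[S\text{ fires}]\le10\big(\sqrt{\kappa_R}+2\sqrt{\kappa_S}\big).$$

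Finally, $i$ is skipped only if some node $S=L\sqcup R$ with $i\in R$ fires. In a union bound over these nodes, each node containing $i$ appears at most once as $R$ and at most once as $S$. This gives
$$\mathbb P[z\text{ does not assign }i]\le30\sum_{S\ni i}\sqrt{\kappa_S}.\qquad\square$$

*Proof of Theorem 4.* The root has $\kappa=0$, and at most $h$ other nodes contain $i$. By Lemma 7, Cauchy–Schwarz, and the inequality $30\sqrt t\le\frac12+450t$, every phase satisfies
$$\mathbb P[z\text{ assigns }i]+450h\sum_{S\ni i}\kappa_S\ge\tfrac12 .\tag{7}$$

Let $P_t$ be the assignment after $t$ phases, and put
$$\mu_t=\mu(\cdot\mid P_t),\qquad\Phi_t=\sum_{S\ni i}I_S(\mu_t).$$
Let $T$ be the first phase that assigns $i$. By Lemma 6, $\Phi_t$ is a nonnegative supermartingale whose conditional expected decrease is at least $\sum_{S\ni i}\kappa_S$. Applying (7) conditionally on the past, on the event $T>t$, gives
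$$\tfrac12\,\mathbb P[T>t]\le\mathbb P[T=t+1]+450h\,\mathbb E[\Phi_t-\Phi_{t+1}].$$
Summing over $t\ge0$ yields $\mathbb E\,T\le2+900h\,\Phi_0$. □

*Proof of Theorem 1.* By Proposition 10, it remains to bound the number of phases. We first show that all budgets stay small throughout the run.

For each node $S$, fix a product $\pi$ across $S$ with $\mu\le e^k\pi$, and let $Z_t=\pi(P_t)/\mu(P_t)$. Given the past and the next thresholds, the possible next transcripts $z$ are disjoint events. The conditional mean of $Z_{t+1}/Z_t$ is therefore
$$\sum_{z:\ \mu_t(z)>0}\pi(z\mid P_t)\le1.$$
So $Z_t$ is a nonnegative supermartingale with $Z_0=1$. Moreover, $\mu_t\le e^kZ_t\,\pi(\cdot\mid P_t)$ pointwise, and (1) gives
$$I_S(\mu_t)\le k+\log Z_t.$$
By the maximal inequality for nonnegative supermartingales, $Z_t$ ever exceeds $4n/\epsilon$ with probability at most $\epsilon/(4n)$. There are fewer than $2n$ nodes. Thus, with probability at least $1-\epsilon/2$,
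$$I_S(\mu_t)\le k':=k+\log(4n/\epsilon)\qquad\text{for all }S\text{ and }t.\tag{8}$$

Group the phases into epochs of $\lceil4+1800h^2k'\rceil$ phases. Suppose all budgets are at most $k'$ at the start of an epoch. Apply Theorem 4 to the current conditional distribution. By Markov's inequality, any given coordinate is assigned during that epoch with conditional probability at least $1/2$.

Consequently, the probability that (8) holds and a given coordinate survives $j$ epochs is at most $2^{-j}$. Take $j=\lceil\log_2(2n/\epsilon)\rceil$ and a union bound over the coordinates. With probability at least $1-\epsilon$, the algorithm ends in $O(h^2k'\log(n/\epsilon))$ phases of $h+1$ rounds each. □

# 5 Tensor networks and quantum measurements

In this section and the next we use the *interval hierarchy*, obtained by repeatedly halving a linear order of the coordinates. Its height is $\lceil\log_2n\rceil$.

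A *tree tensor network* of bond dimension $D$ is a rooted tree on the vertex set $[n]$, with at most two children per vertex, together with an explicit array $T_v$ at each vertex. It represents the function
$$F(x)=\sum_{\gamma:\ \text{edges}\to[D]}\ \prod_{v}T_v\big(x_v,(\gamma_e)_{e\ni v}\big).$$
We assume that $F$ is nonnegative and not identically zero, and set $\mu\propto F$. The individual entries may be arbitrary. An auxiliary vertex can be included by letting its coordinate take only one value. Matrix products are the case in which the tree is a path.

**Lemma 11.** *There is an order of the coordinates, computable in* NC*, for which $\mu$ has information width $O(\log(2n)\log D)$ on the interval hierarchy.*

*Proof.* Order the vertices by preorder, visiting the smaller child subtree first. Subtree sizes and preorder numbers can be computed in NC [TV85].

Consider a prefix ending at a vertex $v$. Every tree edge leaving the prefix goes from $v$, or from an ancestor of $v$, to an unvisited child. A proper ancestor has an unvisited child only if $v$ lies in its smaller child subtree, and this happens for at most $\log_2n$ ancestors. So at most $\log_2n+2$ edges leave a prefix, and at most $\ell=2\log_2n+4$ leave an interval $S$.

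Once $\gamma$ is fixed on the edges leaving $S$, the remaining sum factors into a function of $x_S$ times a function of $x_{\bar S}$. Thus $\mu$ has rank at most $D^\ell$ across $S$ over $\mathbb C$, and hence over $\mathbb R$. Proposition 8 completes the proof. □

*Proof of Corollary 2.* To answer a counting query, substitute the assigned values, sum each remaining $T_v$ over $x_v$, contract the tree, and normalize. The contraction is an arithmetic circuit of polynomial size and degree $n$, so it can be evaluated exactly in NC [MRK88]. All probabilities used by the algorithm are rationals of bit length $s^{O(1)}$.

Apply Theorem 1 with the order from Lemma 11, and stop after the number of rounds it gives for failure probability $\epsilon/2$. The algorithm makes $s^{O(1)}$ random choices, each among $s^{O(1)}$ options. Implementing each with $O(\log(s/\epsilon))$ fair bits adds at most $\epsilon/2$ to the error.

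A matrix product state has amplitudes $\psi(x)=u^\intercal A_1(x_1)\cdots A_n(x_n)v$. Its measurement distribution is proportional to $|\psi(x)|^2$, which is a matrix product with $M_j(\sigma)=A_j(\sigma)\otimes\overline{A_j(\sigma)}$.

Finally, suppose that at step $j$ a quantum machine reports a symbol $\sigma$ and applies a completely positive map $\mathcal E_{j,\sigma}$ to its memory. Starting from the state $\rho_0$, the outcomes $x$ have probability $\operatorname{tr}(\mathcal E_{n,x_n}\circ\cdots\circ\mathcal E_{1,x_1}(\rho_0))$. With $m$ qubits of memory, this is a matrix product of dimension $4^m$, which is polynomial for $m=O(\log s)$. □

For quantum states, width is controlled by entanglement even when the rank is exponential.

**Proposition 12.** *Let $\mu(x)=|\psi(x)|^2$ for a unit vector $\psi$ with Schmidt decomposition $\psi=\sum_j\sqrt{p_j}\,u_j\otimes v_j$ across $S$. Then $\mu\le e^k\pi$ for a product $\pi$ across $S$, where $k=2\log\sum_j\sqrt{p_j}$ is the Rényi entanglement entropy of order $1/2$.*

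*Proof.* By Cauchy–Schwarz,
$$|\psi(x)|^2\le\Big(\sum_j\sqrt{p_j}\,|u_j(x_S)|^2\Big)\Big(\sum_j\sqrt{p_j}\,|v_j(x_{\bar S})|^2\Big).$$
Each factor has total mass $\sum_j\sqrt{p_j}$. □

Thus any pure state for which this entropy is polylogarithmic on all intervals can be sampled in polylogarithmically many rounds of counting queries.

# 6 Determinantal point processes of low off-diagonal rank

Low off-diagonal rank does not imply semi-log-concavity. For odd $n\ge3$, let $L$ be the matrix of the cyclic shift. It has off-diagonal rank $1$, and its only nonzero principal minors are the empty and full ones, both equal to $1$. On $\{\pm1\}^n$, the covariance of this DPP has an eigenvalue equal to $n$.

**Lemma 13.** *If $L_{S,\bar S}$ and $L_{\bar S,S}$ have rank at most $t$, then the DPP of $L$ has rank at most $4^t$ across $S$.*

*Proof.* Write $L_{S,\bar S}=UV$ and $L_{\bar S,S}=U'V'$, with inner dimension $t$. Assume first that all principal submatrices of $L$ are invertible. For $A\subseteq S$ and $B\subseteq\bar S$, define the $t\times t$ matrices
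$$M_A=V'_{\cdot,A}\,L_{A,A}^{-1}\,U_{A,\cdot},\qquad N_B=V_{\cdot,B}\,L_{B,B}^{-1}\,U'_{B,\cdot}.$$
By the Schur complement formula and the identity $\det(I-XY)=\det(I-YX)$,
$$\det L_{A\cup B,A\cup B}=\det L_{A,A}\cdot\det L_{B,B}\cdot\det(I_t-M_AN_B).$$
Expanding in principal minors and applying Cauchy–Binet gives
$$\det(I_t-M_AN_B)=\sum_{J,K\subseteq[t],\ |J|=|K|}(-1)^{|J|}\det(M_A)_{J,K}\,\det(N_B)_{K,J}.$$
This is a sum of $\binom{2t}{t}\le4^t$ terms, each a function of $A$ times a function of $B$.

For general $L$, apply this to $L+\eta I$, which has the same off-diagonal blocks, and let $\eta\to0$. The set of matrices of rank at most $4^t$ is closed. □

*Proof of Corollary 3.* For an interval $S$, split $\bar S$ into its parts to the left and to the right of $S$. This shows that $L_{S,\bar S}$ and $L_{\bar S,S}$ have rank at most $2r$. By Lemma 13 and Proposition 8, the width on the interval hierarchy is at most $2r\log4$.

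Suppose a counting query includes the elements of $Y$, leaves those of $W$ free, and excludes the rest. Its answer is
$$\frac{\det\big(L+\operatorname{diag}(\mathbb 1_W)\big)_{Y\cup W,\,Y\cup W}}{\det(L+I)},$$
which is computable in NC [Csa76]. Theorem 1 now applies, with stopping and rounding as in the proof of Corollary 2. □

## References

[ACV24] N. Anari, S. Chewi, and T.-D. Vuong. "Fast parallel sampling under isoperimetry". COLT, 2024.

[AGR24] N. Anari, R. Gao, and A. Rubinstein. "Parallel sampling via counting". STOC, 2024.

[AK04] B. Awerbuch and R. Kleinberg. "Adaptive routing with end-to-end feedback: distributed learning and geometric approaches". STOC, 2004.

[Ana+21] N. Anari, N. Hu, A. Saberi, and A. Schild. "Sampling arborescences in parallel". ITCS, 2021.

[Ana+23] N. Anari, Y. Huang, T. Liu, T.-D. Vuong, B. Xu, and K. Yu. "Parallel discrete sampling via continuous walks". STOC, 2023.

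[Ana+25] N. Anari, C. Baronio, CJ Chen, A. Haqi, F. Koehler, A. Li, and T.-D. Vuong. "Parallel sampling via autospeculation". arXiv:2511.07869, 2025.

[CCL25] S. Chen, K. Cong, and J. Li. "Optimal inference schedules for masked diffusion models". Preprint, 2025.

[Csa76] L. Csanky. "Fast parallel matrix inversion algorithms". *SIAM J. Comput.* 5, 1976.

[FV12] A. J. Ferris and G. Vidal. "Perfect sampling with unitary tensor networks". *Phys. Rev. B* 85, 2012.

[LKM23] Y. Leviathan, M. Kalman, and Y. Matias. "Fast inference from transformers via speculative decoding". ICML, 2023.

[Mau93] U. Maurer. "Secret key agreement by public discussion from common information". *IEEE Trans. Inform. Theory* 39, 1993.

[Mon08] A. Montanari. "Estimating random variables from random sparse observations". *European Trans. Telecommunications* 19, 2008.

[MRK88] G. L. Miller, V. Ramachandran, and E. Kaltofen. "Efficient parallel evaluation of straight-line code and arithmetic circuits". *SIAM J. Comput.* 17, 1988.

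[JVV86] M. Jerrum, L. Valiant, and V. Vazirani. "Random generation of combinatorial structures from a uniform distribution". *Theoret. Comput. Sci.* 43, 1986.

[RT12] P. Raghavendra and N. Tan. "Approximating CSPs with global cardinality constraints using SDP hierarchies". SODA, 2012.

[Sun+25] Z. Sun, U. Mendlovic, Y. Leviathan, A. Aharoni, J. H. Ro, A. Beirami, and A. T. Suresh. "Block verification accelerates speculative decoding". ICLR, 2025.

[Ten95] S.-H. Teng. "Independent sets versus perfect matchings". *Theoret. Comput. Sci.* 145, 1995.

[TV85] R. E. Tarjan and U. Vishkin. "An efficient parallel biconnectivity algorithm". *SIAM J. Comput.* 14, 1985.
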